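# Unbiased Gradients with Depth-Independent Variance for Unrolled Two-Stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual decomposition with deep unrolling replaces the second stage of a stochastic program by $J$ layers of a local solver and trains the long-term variables by back propagation. We ask what happens to the long-term gradients as $J\to\infty$ when the second stage has several local minima. For randomly initialized gradient descent on Morse–Smale landscapes, we prove that the long-term functions converge exponentially fast, together with all their derivatives. The limiting gradient contains a flux of probability between basins. Whenever this flux is nonzero, back propagation has variance $e^{\Omega(J)}$, and subexponential mini-batches miss it. We construct an estimator that is exactly unbiased at every depth, uses one trajectory and $O(J)$ work, and has variance bounded independently of $J$. It adds no noise to the layers and needs no knowledge of the basins. We also prove polynomial bounds in two settings with bifurcations, and show that a single saddle connection can make the true gradient grow exponentially.

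## I. Introduction

Our starting point is the two-stage problem
$$
\mathcal P:\ \min_{x,\,y(\cdot)}\ \mathbb E[g_0(x,y(\xi),\xi)]\quad\text{s.t.}\quad \mathbb E[g_i(x,y(\xi),\xi)]\le0,\ \ i=1,\dots,m,
$$
where $x$ is chosen before the random state $\xi$ is seen and $y\in\mathbb R^n$ is chosen afterwards. Liu, Yang, Quek and Zhao [1] restrict $y$ to the output of a local solver. Put $\theta=(x,\lambda)$ and $\ell=g_0+\sum_{i\ge1}\lambda_ig_i$. With gradient descent as the solver, the layers are
$$
y_{k+1}=T(y_k),\qquad T(y)=y-\eta\nabla_y\ell(y;\theta,\xi),\tag{1}
$$
and the long-term problem is
$$
\mathcal P_L^J:\ \min_\theta f_0^J(\theta)\quad\text{s.t.}\quad f_i^J(\theta)\le0\ \ (i\ge1),\qquad f_i^J(\theta)=\mathbb E[g_i(x,y_J,\xi)].
$$
Its gradients are sampled by back propagation (BP), and its connection to $\mathcal P$ is asserted in the limit $J\to\infty$. *Do these gradients have a limit, and can they be estimated from a number of samples that does not grow with $J$?*

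A double well shows the difficulty. A change in $\theta$ moves the two minimizers, and it also moves the barrier between them. A typical trajectory registers only the first effect. The second is carried by the exponentially rare trajectories that linger near the barrier. Related work falls into four groups.

**Derivatives along one trajectory:** Convergence of unrolled derivatives for contractions is classical [2]; see [3] for recent non-asymptotic bounds. Non-convex lower levels are studied under Morse-type conditions in [4], [5]. Convergence along trajectories does not justify exchanging the limit with the expectation.

**Remedies for exploding gradients:** The large variance of BP is documented in [6], and its apparent bias near sharp transitions in [7]. Truncation [8] introduces bias. Evolution strategies [9] are unbiased for a smoothed objective. The likelihood-ratio combinations of [10] need randomness in each step.

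**Linear response in dynamics:** Least squares shadowing [11] replaces the exploding tangent by a minimum-norm one, and is biased in general. Exact formulas with a divergence term are known for uniformly hyperbolic attractors [12]–[14], where the number of unstable directions is constant. Along a descent trajectory that number changes. Long-time expansions for a fixed Morse–Smale gradient flow are given in [15].

**Integration by parts:** Divergence weights appear in the mean-force formula of molecular simulation [16] and in generalized likelihood-ratio estimators [17].

Our estimator applies the device of [16] to the manifold of trajectories, using the tangent of [11]. The analysis uses the link between transversality and bounded adjoint solutions, which goes back to Mañé [18]. The contributions are the following estimates.

- **Depth-independent variance:** The estimator is unbiased and has a bounded second moment (Theorems 1 and 2), while BP has exponential variance whenever the flux is nonzero (Theorem 4). We know of no earlier unbiased estimator with even a subexponential variance bound in this setting.
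- **The infinite-depth problem:** The functions $f_i^J$ converge exponentially in every $C^k$ norm (Theorem 3). This gives an equation for the limits of KKT points, and shows that [1, Theorem 2] needs an additional hypothesis.
- **Bifurcations:** The variance is polynomial for every smooth scalar problem, and for saddle connections that the random state unfolds (Theorem 5).

Section II sets out the assumptions and two examples. Sections III and IV treat the estimator and the limit, Section V the extensions, and Section VI the examples. The theorems are proved in the Appendix.

## II. Problem Formulation

### A. Assumptions

**Assumption 1 (Smooth layers and a random start).**

1. The domain $\mathcal D$ of $\theta$ and the set $\mathcal Y\subset\mathbb R^n$ are compact and convex, with nonempty interior. The state space $\Omega$ is a compact metric space.
2. Each $g_i$ is $C^\infty$ in $(x,y)$, with all derivatives jointly continuous in $(x,y,\xi)$.
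3. For all $(\theta,\xi)$, we have $\eta\|\nabla_y^2\ell\|<1$ on $\mathcal Y$ and $T(\mathcal Y)\subset\operatorname{int}\mathcal Y$.
4. The start $y_0$ is independent of $\xi$ and has a $C^\infty$ density $\rho$ supported in $\mathcal Y$.

Counting $y_0$ as part of the state makes this an instance of [1] with no active short-term constraints. Since $|\nabla\rho|^2\le2\rho\sup\|\nabla^2\rho\|$, the score $\nabla\log\rho(y_0)$ has a finite second moment.

**Assumption 2 (Morse–Smale condition).** For all $(\theta,\xi)\in\mathcal D\times\Omega$:

- (a) Every critical point of $\ell$ in $\mathcal Y$ has a nonsingular Hessian.
- (b) Along every orbit $(y_k)_{k\in\mathbb Z}\subset\mathcal Y$, each solution of $v_{k+1}=DT(y_k)v_k$ is the sum of a solution tending to zero as $k\to+\infty$ and one tending to zero as $k\to-\infty$.

Part (b) says that stable and unstable manifolds meet transversally. Given (a), it restricts only orbits that join two distinct saddles. For gradient flows, Smale [19] showed that the corresponding condition can be achieved by a small perturbation.

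Throughout, $C,c>0$ denote constants that may depend on the instance, but not on $J,\theta,\xi,y_0$.

### B. Examples

In both examples $y=(s,w)$, only $y_0$ is random, and $\eta$ is small and fixed.

**Example 1 (Moving barrier).** Let $V(t)=t^4/4-t^3/3-t^2$ and
$$
g_0=V(s-x)+\tfrac12x^2+\tfrac12w^2,\qquad g_1=1-w.
$$
Take $\mathcal D=[-1,1]\times[0,2]$ and $\mathcal Y=[-4,4]^2$. Choose $\rho$ so that $\mathbb Ew_0=0$ and the density of $s_0$ equals $2/9$ on $[-1,1]$. There are two minimizers and one saddle, and both assumptions hold.

**Example 2 (Saddle connection).** Let $h$ be smooth, even and nonincreasing in $|s|$, with $h=1$ for $|s|\le1/4$ and $h=-1$ for $|s|\ge1/2$. Let
$$
g_0=\tfrac1{16}(s^2-1)^2+\tfrac12h(s)w^2+\tfrac14w^4+w,\qquad g_1=-w.
$$
Take $\mathcal Y=[-2,2]^2$, a short interval $\mathcal D$ around $\lambda=1$, and $\rho>0$ on $[0,1/4]^2$. At $\lambda=1$ the critical points are the saddles $(0,0)$ and $(\pm1,0)$ and the minimizers $(\pm1,\pm1)$, all nondegenerate. Assumptions 1 and 2(a) hold, but the axis $w=0$ joins saddles.

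## III. Minimum-Norm Gradient Estimator

Let $\partial$ be the derivative in one coordinate of $\theta$. For $Y=(y_0,\dots,y_J)$ and $0\le k<J$, put
$$
A_k=DT(y_k),\qquad b_k=(\partial T)(y_k),\qquad (Lv)_k=v_{k+1}-A_kv_k.
$$
BP differentiates along the solution of $L\dot y=b$ with $\dot y_0=0$. It returns
$$
Z_i^J=\partial g_i+\nabla_yg_i^{\top}\dot y_J,
$$
where $g_i$ and its partial derivatives are evaluated at $(x,y_J,\xi)$.

We use the solution of least Euclidean norm instead. The matrix $L$ always has full row rank, so we can set
$$
K=(LL^\top)^{-1},\quad R=L^\top K,\quad P=I-RL,\quad \mu=Kb,\quad u=Rb.\tag{2}
$$
This solution also moves the starting point, which we compensate by a weight. With $u_k$ and $\mu_k$ held fixed, define the $n\times n$ matrices
$$
S_k=D_y\big[\partial T+DT\,u_k\big](y_k),\qquad M_k=\nabla_y^2\big[\mu_k^\top T\big](y_k).
$$
The weight and the estimator are
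$$
W=u_0^\top\nabla\log\rho(y_0)+\sum_{k=0}^{J-1}\operatorname{tr}\big(R_{kk}S_k-P_{kk}M_k\big),\tag{3}
$$
$$
G_i^J=\partial g_i+\nabla_yg_i^\top u_J+g_i\,W.\tag{4}
$$

**Algorithm 1 (One gradient sample).**

1. Draw $(y_0,\xi)$ and run (1) for $J$ layers.
2. Factor the block tridiagonal matrix $LL^\top$. Compute $\mu$, $u$ and the tridiagonal blocks of $K$, which determine $R_{kk}$ and $P_{kk}$.
3. Return (4) for $i=0,\dots,m$.

Step 2 is the usual Kalman smoothing recursion. The weight costs $O(Jn^3)$ operations per coordinate of $\theta$ and serves all $i$. It uses third derivatives of $\ell$, one order more than BP.

**Theorem 1 (Unbiasedness).** *Under Assumption 1, for every $J\ge1$,*
$$
\mathbb E\,G_i^J=\partial f_i^J(\theta),\qquad |G_i^J|\le CJ(1+\|R\|)^2\big(1+|\nabla\log\rho(y_0)|\big).
$$

The proof is in Appendix A. It uses only the smoothness of $T$, so it covers other smooth solvers as well.

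**Theorem 2 (Depth-independent variance).** *Under Assumptions 1 and 2,*
$$
\sup_{J\ge1}\ \sup_{\theta\in\mathcal D}\ \mathbb E\,|G_i^J|^2<\infty.
$$

The proof is in Appendices B and C. A batch of $O(\varepsilon^{-2})$ trajectories therefore estimates the exact gradient of $\mathcal P_L^J$ to root-mean-square error $\varepsilon$, at any depth.

## IV. Convergence Analysis

### A. The Infinite-Depth Problem

For a local minimizer $a=a(\theta,\xi)$ of $\ell$, let $\pi_a(\theta,\xi)$ be the probability over $y_0$ that (1) converges to $a$.

**Theorem 3 (Smooth limit).** *Under Assumptions 1 and 2, $y_J$ converges almost surely to a local minimizer $y_\infty$. The functions $\pi_a$ and $f_i^\infty=\mathbb E[g_i(x,y_\infty,\xi)]$ are $C^\infty$ in $\theta$. There is $c>0$ such that, for every $k$,*
$$
\|f_i^J-f_i^\infty\|_{C^k(\mathcal D)}\le C_ke^{-cJ}.\tag{5}
$$
*Moreover $\nabla f_i^\infty=D_i+\Phi_i$, where*
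$$
D_i=\mathbb E_\xi\sum_a\pi_a\nabla_\theta\big[g_i(x,a(\theta,\xi),\xi)\big],\qquad
\Phi_i=\mathbb E_\xi\sum_ag_i(x,a,\xi)\,\nabla_\theta\pi_a.
$$

The proof is in Appendix D. We call $\Phi_i$ the *flux*. By Theorems 2 and 3, neither the smoothness constants of $\mathcal P_L^J$ nor the noise level of its gradient samples need grow with $J$.

### B. What Back Propagation Estimates

**Theorem 4 (Exponential variance of BP).** *Let Assumptions 1 and 2 hold. Fix $\theta$, and read $D_i$ and $\Phi_i$ in the coordinate $\partial$. Then for all large $J$,*
$$
\operatorname{Var}Z_i^J\ge c\,\Phi_i^2\,e^{cJ}.
$$
*If $B_J\to\infty$ and $\log B_J=o(J)$, the average of $B_J$ independent copies of $Z_i^J$ converges in probability to $D_i$, although its mean converges to $D_i+\Phi_i$.*

The proof is in Appendix E.

### C. Limits of KKT Points

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $\theta^J\to\theta^*=(x^*,\lambda^*)$ be feasible points of $\mathcal P_L^J$ with complementary multipliers $\tilde\lambda^J\ge0$ such that $\nabla f_0^J+\sum_i\tilde\lambda_i^J\nabla f_i^J=0$. Suppose that the vectors $\nabla_\lambda f_i^\infty(\theta^*)$, $1\le i\le m$, are linearly independent. Then $\tilde\lambda^J$ has a limit $\tilde\lambda$, and at $\theta^*$*
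$$
\big(\mathbb E\,\nabla_x\ell(y_\infty),\,0\big)+\Phi=\sum_{i\ge1}(\lambda_i^*-\tilde\lambda_i)\nabla f_i^\infty,\qquad \Phi:=\Phi_0+\sum_{i\ge1}\lambda_i^*\Phi_i.\tag{6}
$$
*If $\Phi=0$, then $(x^*,y_\infty,\lambda^*)$ satisfies the KKT conditions of $\mathcal P$.*

*Proof.* By (5) and linear independence, the multipliers converge and the KKT system passes to the limit. Since $\nabla_y\ell(y_\infty)=0$, we have $D_0+\sum_i\lambda_i^*D_i=(\mathbb E\nabla_x\ell,0)$, which gives (6). If $\Phi=0$, the $\lambda$-block of (6) gives $\lambda^*=\tilde\lambda$, and the $x$-block then gives stationarity in $x$. ∎

The proof of [1, Theorem 2] multiplies the short-term residual by the derivative of $y_J$ and treats the expectation as negligible. That expectation tends to $\Phi$, which is nonzero in Example 1.

## V. Extensions to Problems with Bifurcations

A continuous state may cross values at which Assumption 2 fails. The randomness of the state can then be used alongside that of the start.

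Suppose that $\Omega\subset\mathbb R^d$, that $\xi$ has a $C^\infty$ density $\varrho$ supported in $\Omega$, and that the $g_i$ are also smooth in $\xi$. Put $\beta_k=D_\xi T(y_k)$ and
$$
\tilde L(v,z)_k=v_{k+1}-A_kv_k-\beta_kz.
$$
Let $\tilde u$ be the minimum-norm solution of $\tilde L\tilde u=b$, viewed as a vector field in the free variables $(Y,\xi)$. Define
$$
\tilde G_i^J=\partial g_i+\frac{\operatorname{div}_{(Y,\xi)}\big(g_i(x,y_J,\xi)\rho(y_0)\varrho(\xi)\,\tilde u\big)}{\rho(y_0)\varrho(\xi)}.
$$
An *adjoint solution* along a two-sided orbit is a summable sequence with $\nu_{k-1}=A_k^\top\nu_k$.

**Condition (U).** Fix any $(\theta,\xi)$. Take finitely many nonconstant two-sided orbits in $\mathcal Y$, with the values of $\ell$ on each lying above those on the next. For any adjoint solutions along them, not all zero, the total of the sums $\sum_k\beta_k^\top\nu_k$ is nonzero.

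For a single connection this is the Melnikov condition that varying $\xi$ breaks it to first order [20].

**Theorem 5 (Polynomial bounds).** *Let Assumption 1 hold.*

1. *If $n=1$, then $\mathbb E|G_i^J|^2\le CJ^{14}$, with no nondegeneracy assumption.*
2. *In the setting of this section, suppose that Assumption 2(a) and (U) hold. Then $\tilde G_i^J$ is unbiased, $\mathbb E|\tilde G_i^J|^2\le CJ^C$, and (5) holds.*

The proof is in Appendix F.

## VI. Applications

### A. Moving Barrier

In Example 1, $V$ has its barrier at $0$ and its minima at $-1$ and $2$, with $V(-1)-V(2)=9/4$. Therefore
$$
f_0^\infty=\tfrac12x^2+\tfrac94\Pr(s_0<x)+V(2)+\tfrac12\lambda^2,\qquad \partial_xf_0^\infty=x+\tfrac12.
$$
The flux is $1/2$. As the depth and the batch size grow, batch means of (4) converge to $x+1/2$. Subexponential batch means of BP converge to $x$. BP thus reports $x=0$ as stationary, although the deployed policy costs $1/8$ less at $x=-1/2$.

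We also have $f_1^J=1-(1-(1-\eta)^J)\lambda$. By (5), for large $J$ the problem $\mathcal P_L^J$ has KKT points tending to $(-1/2,1)$. They satisfy the linear independence condition of [1], since $\partial_\lambda f_1^J\to-1$. Yet the stationarity residual of $\mathcal P$ at these points, $x-\mathbb EV'(s_J-x)$, tends to $-1/2$. So [1, Theorem 2] fails without a condition such as $\Phi=0$. Deleting $w$ and the constraint gives the same conclusion with $m=0$.

### B. Saddle Connection

**Proposition 1.** *In Example 2, $|\partial_\lambda f_1^J(1)|\ge ce^{cJ}$.*

*Proof.* At $\lambda=1$ the layers preserve the signs of $s$ and $w$. The off-diagonal entry $-\eta h'(s)w$ of $A_k$ is zero or has the sign of $sw$. After possibly reversing the first coordinate, all the $A_k$ on an orbit are therefore entrywise nonnegative. Since $b_k=(0,\eta)$, for every $1\le k\le J$ we get
$$
\partial_\lambda w_J\ge\eta\prod_{j=k}^{J-1}\big(1-\eta h(s_j)-3\eta w_j^2\big)>0.\tag{7}
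$$
Let $l=\lceil J/2\rceil$. Consider starts in $(0,1/4]^2$ for which $s$ first exceeds $1/4$ at time $l$. Before that time, $s$ follows an increasing scalar map of slope at most $1+\eta/4$. These starts thus have probability at least $c(1+\eta/4)^{-l}$.

On this event, $w$ is multiplied by at most $1-\eta$ in each of the first $l$ steps, and by at most $1+\eta$ in each later step. Hence $w_j\le1/4$ for $j\le J$. Within a bounded number of steps after $l$, the coordinate $s$ reaches $[1/2,2]$ and stays there. From then on each factor in (7) is at least $1+3\eta/4$. Thus
$$
-\partial_\lambda f_1^J(1)=\mathbb E\,\partial_\lambda w_J\ge c\Big(\frac{1+3\eta/4}{1+\eta/4}\Big)^{J/2}.\qquad∎
$$

Assumption 2(b) therefore cannot simply be dropped from Theorems 2 and 3. In this example every unbiased estimator has an exponentially large second moment.

## VII. Conclusions

Under the Morse–Smale condition, the unrolled long-term problem stays smooth at infinite depth. The exponential variance of BP comes from its choice of tangent, and can be removed without bias.

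The results need a random start and smooth layers, so they exclude active projections. Their constants come from compactness and are not explicit. We have not treated degenerate critical points when $n\ge2$, or tested the estimator numerically.

## Appendix

### A. Proof of Theorem 1

Fix $\xi$. Formula (2) defines a smooth vector field $u(Y,\theta)$ for every $Y$, whether or not $Y$ is an orbit. For smooth $\varphi(Y,\theta)$ vanishing when $y_0\notin\mathcal Y$, put $\mathcal L\varphi=\partial\varphi+\operatorname{div}_Y(\varphi u)$. Let $Y(y_0,\theta)$ denote the orbit. We claim that
$$
\partial\int\varphi(Y(y_0,\theta),\theta)\,dy_0=\int(\mathcal L\varphi)(Y(y_0,\theta),\theta)\,dy_0.\tag{8}
$$
On an orbit, $u-\dot y$ lies in $\ker L$ and starts at $u_0$, so $\dot y=u-(D_{y_0}Y)u_0$. The chain rule and an integration by parts in $y_0$ turn the left side of (8) into
$$
\int\Big(\partial\varphi+\nabla_Y\varphi^\top u+\varphi\operatorname{div}_{y_0}\big[u_0(Y(y_0,\theta),\theta)\big]\Big)dy_0.
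$$
To identify the last divergence, change coordinates from $Y$ to $(y_0,e)$, where $e_k=y_{k+1}-T(y_k)$. This map has Jacobian determinant one, so it preserves divergences. It sends $u$ to $(u_0,Lu)=(u_0,b)$. Since $b_k$ depends only on $y_0,e_0,\dots,e_{k-1}$, the second component contributes nothing to the divergence. The divergence in the last display therefore equals $\operatorname{div}_Yu$, which proves (8).

Next we differentiate $Lu=b$ and $u=L^\top\mu$. Using $PL^\top=0$, we obtain
$$
du=RL\,du+P\,du=R(db-dL\,u)+P\,dL^\top\mu.
$$
For $k<J$ we have $(db-dL\,u)_k=S_k\,dy_k$ and $(dL^\top\mu)_k=-M_k\,dy_k$, while $(dL^\top\mu)_J=0$. Taking the trace gives
$$
\operatorname{div}_Yu=\sum_{k<J}\operatorname{tr}(R_{kk}S_k-P_{kk}M_k).\tag{9}
$$
Applying (8) to $\varphi=g_i(x,y_J,\xi)\rho(y_0)$ and averaging over $\xi$ proves unbiasedness.

Finally, $\|b\|\le C\sqrt J$, $\|u\|\le\|R\|\|b\|$, $\|\mu\|\le\|R\|^2\|b\|$ and $\|P\|\le1$. Also $\|S_k\|\le C(1+|u_k|)$ and $\|M_k\|\le C|\mu_k|$. Cauchy–Schwarz in (9) gives the stated bound. ∎

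### B. Two Lemmas

**Lemma 1 (Time to capture).** *Let Assumptions 1 and 2(a) hold. There are $\zeta,\delta>0$ and an integer $N$, uniform in $(\theta,\xi)$, such that the open balls $U_a\subset\mathcal Y$ of radius $\delta$ around the critical points satisfy the following.*

1. *The eigenvalues of $DT(a)$ are at distance at least $4\zeta$ from $1$. On $U_a$ we have $\|DT-DT(a)\|\le\zeta$. The balls are disjoint, and $T(U_a)$ meets no other ball.*
2. *Every orbit spends at most $N$ steps outside the balls.*
3. *The first time $\tau$ at which the orbit lies in the ball of a local minimizer satisfies $\Pr(\tau>k\mid\xi)\le Ce^{-ck}$.*

*For $k\ge\tau$ the orbit stays in that ball, and $\|A_k\|\le r:=1-3\zeta$.*

*Proof.* By compactness, the critical points are uniformly nondegenerate and uniformly interior. They are therefore uniformly separated and bounded in number, which gives item 1. They persist under small changes of $(\theta,\xi)$, so compactness also gives $|\nabla_y\ell|\ge c$ outside the balls. Item 2 then follows from $\ell(Ty)\le\ell(y)-\frac\eta2|\nabla_y\ell(y)|^2$. The last assertion follows from item 1, since $DT$ is positive definite.

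For item 3, let $a$ be a critical point that is not a minimizer. Split vectors as $v=v^s+v^u$ along the eigenspaces of $DT(a)$ with eigenvalues below and above $1$. Suppose that two points of $U_a$ differ by $v$ with $|v^s|\le|v^u|$. By item 1, the difference of their images satisfies the same inequality, and $|v^u|$ grows by a factor of at least $1+2\zeta$. The set of points that stay in $U_a$ for $l$ steps therefore meets each line parallel to an unstable eigenvector in a set of diameter at most $C(1+2\zeta)^{-l}$. Its volume is at most $Ce^{-c_1l}$.

The map $T$ is injective on $\mathcal Y$ and $\det DT\ge c$. Hence the density of $y_j$ is at most $Ce^{C_1j}$. Put $H=(C_1+1)/c_1$ and $\epsilon=(H+2)^{-N-1}$.

Suppose that $\tau>k>1/\epsilon$. The times spent outside the balls cut $\{0,\dots,k\}$ into at most $N+1$ runs, possibly empty, each spent in the ball of one non-minimizer. Their starts and lengths satisfy $j_0=0$ and $j_{p+1}=j_p+l_p+1$. If $l_p+1<Hj_p+\epsilon k$ held for every run, induction would give $j_p\le((H+2)^p-1)\epsilon k<k$ for all $p\le N+1$, and the runs would not reach $k$. So some run has $l_p+1\ge Hj_p+\epsilon k$. A union bound over its start and its ball gives
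$$
\Pr(\tau>k\mid\xi)\le C\sum_{j\ge0}e^{C_1j-c_1(Hj+\epsilon k)}\le Ce^{-c_1\epsilon k}.\qquad∎
$$

For $\nu=(\nu_0,\dots,\nu_{J-1})$, set $\nu_{-1}=\nu_J=0$ and $\|\nu\|_1=\sum_k|\nu_k|$. Then $(L^\top\nu)_k=\nu_{k-1}-A_k^\top\nu_k$ for $0\le k\le J$.

**Lemma 2 (Uniform solvability).** *Let Assumptions 1 and 2(a) hold, together with either (U) or Assumption 2(b). In the latter case put $\beta_k=0$. Then on every orbit, for all $\nu$,*
$$
\|\nu\|_1\le C\Big(\|L^\top\nu\|_1+\Big|\sum_k\beta_k^\top\nu_k\Big|\Big).\tag{10}
$$

*Proof.* If $\nu$ is an adjoint solution and $v_{k+1}=A_kv_k$, then $\nu_{k-1}^\top v_k$ is constant in $k$. It vanishes if $v$ decays in either direction. Thus Assumption 2(b) forces every adjoint solution to be zero, and (U) holds vacuously with $\beta_k=0$.

*Step 1: inside one ball.* Suppose that $\nu$ is supported on an interval of times spent in $U_a$, and let $e_k=\nu_{k-1}-DT(a)\nu_k$. The triangle inequality gives $\|e^s\|_1\ge4\zeta\|\nu^s\|_1$ and $\|e^u\|_1\ge4\zeta\|\nu^u\|_1$. Hence $\|e\|_1\ge2\zeta\|\nu\|_1$, and so $\|L^\top\nu\|_1\ge\zeta\|\nu\|_1$. Applying this to the restriction of an arbitrary $\nu$ to such an interval $[p,p']$ yields
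$$
\sum_{k=p}^{p'}|\nu_k|\le C\big(\|L^\top\nu\|_1+|\nu_p|+|\nu_{p'}|\big).\tag{11}
$$

*Step 2: compactness.* If (10) fails, there is a sequence of parameters, depths, orbits and vectors with $\|\nu\|_1=1$ along which the bracket in (10) tends to zero. Mark the times $0$ and $J-1$ and the times spent outside the balls. There are at most $N+2$ marks.

Pass to a subsequence on which the parameters converge, the number of marks is fixed, and each gap between consecutive marks is constant or tends to infinity. This groups the marks into clusters. Along a further subsequence, $(y,\nu)$ recentred at each cluster converges pointwise. Each limit of $\nu$ is summable and solves $\nu_{k-1}=A_k^\top\nu_k$.

For a cluster containing $0$ or $J-1$, the limit is zero, because $\nu_{-1}=\nu_J=0$ and the $A_k$ are invertible. The other clusters give nonconstant two-sided orbits, ordered by their values of $\ell$ as in (U).

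For large fixed $t$, the times at distance at least $t$ from all marks form boundedly many intervals, each spent in one ball. By (11), the limit superior of their mass is at most $C$ times the sum of the norms of the limiting solutions at their endpoints. This bound tends to zero as $t\to\infty$, so no mass is lost in the limit. The limiting solutions thus have total norm one and, since $\beta_k$ is bounded, their sums $\sum_k\beta_k^\top\nu_k$ total zero. This contradicts (U). ∎

### C. Proof of Theorem 2

Fix $j$ and apply (10), with $\beta_k=0$, to $\nu_k'=e^{-\gamma|k-j|}\nu_k$. We have
$$
\|L^\top\nu'\|_1\le\sum_ke^{-\gamma|k-j|}|(L^\top\nu)_k|+(e^\gamma-1)\|\nu'\|_1.
$$
For small fixed $\gamma$ the last term can be absorbed, so $|\nu_j|\le C\sum_ke^{-\gamma|k-j|}|(L^\top\nu)_k|$. Young's convolution inequality and $\|A_k\|\le2$ now give a uniform $\sigma\in(0,1)$ with
$$
\sigma^2I\preceq LL^\top\preceq9I.\tag{12}
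$$
We next use the standard decay of inverses of band matrices [21]. In the series $K=\frac19\sum_{p\ge0}(I-LL^\top/9)^p$, the $(k,l)$ block of the $p$-th term vanishes for $p<|k-l|$. Hence
$$
\|K_{kl}\|\le\sigma^{-2}(1-\sigma^2/9)^{|k-l|}.
$$
It follows that $\mu_k$, $u_k$, $S_k$ and $M_k$ are uniformly bounded, and so is each term of (9).

The terms with $k\ge\tau$ decay. For any $v$ we have $Pv\in\ker L$, so
$$
|(Pv)_k|=|A_{k-1}\cdots A_\tau(Pv)_\tau|\le r^{k-\tau}\|v\|.
$$
In particular $\|P_{kk}\|\le r^{k-\tau}$. Given $z\in\mathbb R^n$, define $v$ by $v_0=\dots=v_k=0$, $v_{k+1}=z$, and $v_{l+1}=A_lv_l$ for $l>k$. Then $\|v\|\le C|z|$, and $Lv$ equals $z$ in block $k$ and zero elsewhere. Since $RLv=v-Pv$, we get $R_{kk}z=-(Pv)_k$. Thus $\|R_{kk}\|\le Cr^{k-\tau}$.

Summing (9), we obtain for every $J$
$$
|G_i^J|\le C\big(1+\tau+|\nabla\log\rho(y_0)|\big).
$$
The right side has a uniformly bounded second moment by Lemma 1 and Assumption 1. ∎

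### D. Proof of Theorem 3

Almost sure convergence follows from Lemma 1. Fix $\xi$ and a smooth function $\psi(y,\theta)$, and put $F^J(\theta)=\int\psi(y_J,\theta)\rho(y_0)\,dy_0$. Splitting on the event $\{\tau\le J/2\}$ gives
$$
\|F^J-F^\infty\|_{C^0}\le Ce^{-c_0J}.\tag{13}
$$

By (8), a derivative of $F^J$ of order $k$ is the integral of $\mathcal L_1\cdots\mathcal L_k(\psi\rho)$, with one operator for each coordinate differentiated. The integrand is a sum of at most $C_kJ^k$ products. Each product consists of one partial derivative of $\psi\rho$ and at most $k$ partial derivatives of entries of the fields $u=L^\top Kb$.

Every partial derivative of $L$ of order at most $k$ has operator norm at most $C_k$, and every such derivative of $b$ has norm at most $C_k\sqrt J$. By $dK=-K\,d(LL^\top)K$ and (12), the partial derivatives of $K$ at an orbit are bounded by $C_k$. Therefore
$$
\|F^J\|_{C^k}\le C_kJ^{3k/2}.\tag{14}
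$$

On a compact convex set with nonempty interior, smooth functions satisfy the interpolation inequality $\|F\|_{C^k}\le C_k\|F\|_{C^0}^{1/2}\|F\|_{C^{2k}}^{1/2}$ [22]. With (13) and (14), it gives
$$
\|F^{J+1}-F^J\|_{C^k}\le C_kJ^{3k/2}e^{-c_0J/2}.
$$
Summing over $J$ shows that $F^\infty$ is smooth and that $\|F^J-F^\infty\|_{C^k}\le C_ke^{-c_0J/3}$. For $\psi=g_i$ the constants are uniform in $\xi$, and averaging gives (5).

Near a given $\theta$, the local minimizers form finitely many smooth branches. Take $\psi=1$ near one of them and $\psi=0$ near the others. Then $F^\infty=\pi_a$ locally, so $\pi_a$ is smooth. Now differentiate $\sum_a\pi_ag_i(x,a,\xi)$. The derivative is uniformly bounded in $\xi$, as is the part that defines $D_i$. Averaging over $\xi$ gives $\nabla f_i^\infty=D_i+\Phi_i$. ∎

### E. Proof of Theorem 4

Let $a=y_\infty$ and $Z^\infty=\partial[g_i(x,a(\theta,\xi),\xi)]$. This variable is bounded and has mean $D_i$.

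Since $\|A_k\|\le2$, we have $|\dot y_\tau|\le C2^\tau$. The identity $\partial a=DT(a)\,\partial a+(\partial T)(a)$ gives, for $k\ge\tau$,
$$
|\dot y_{k+1}-\partial a|\le r\,|\dot y_k-\partial a|+Cr^{k-\tau}.
$$
Hence $|Z_i^J-Z^\infty|\le C(2^\tau+J)r^{J-\tau}$ when $\tau\le J$. For a small fixed $\epsilon>0$, this is exponentially small outside the event $E_J=\{\tau>\epsilon J\}$. Lemma 1 gives $\Pr(E_J)\le Ce^{-cJ}$.

By Theorem 3, $\mathbb EZ_i^J\to D_i+\Phi_i$, and so $\mathbb E[Z_i^J\mathbf 1_{E_J}]\to\Phi_i$. Cauchy–Schwarz yields
$$
\Phi_i^2-o(1)\le\Pr(E_J)\,\mathbb E|Z_i^J|^2.
$$
The mean of $Z_i^J$ is bounded, so the variance bound follows.

With probability at least $1-CB_Je^{-cJ}\to1$, no member of the batch lies in $E_J$. The batch mean is then within $o(1)$ of an average of independent copies of $Z^\infty$, which converges in probability to $D_i$. ∎

### F. Proof of Theorem 5

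*Part 1.* By Theorem 1 it suffices to find a right inverse of $L$ of norm $O(J^3)$, since $R$ has the least norm among right inverses. If the orbit is constant, solve the recursion $Lz=b$ forward from $z_0=0$ when $A_0\le1$, and backward from $z_J=0$ otherwise. This gives norm $O(J)$.

A nonconstant orbit is strictly monotone, say increasing, because $T$ is increasing. Put $v(y)=T(y)-y$, which is positive on $[y_0,y_J]$, and $v_k=v(y_k)$. The mean value theorem gives $|\log(v_{k+1}/v_k)-\log A_k|\le Cv_k$, and $\sum_kv_k\le C$. Therefore
$$
c\,v_k/v_j\le A_{k-1}\cdots A_j\le C\,v_k/v_j\qquad(j\le k).\tag{15}
$$
We claim that
$$
\min(v_p,v_k)\le CJ^2v_j\qquad(p\le j\le k).\tag{16}
$$
Let $y^*$ minimize $v$ on $[y_p,y_k]$, with value $v^*\le v_j$. If $y^*$ is an endpoint, (16) is clear. Otherwise $v'(y^*)=0$, so $v\le Cv^*$ within distance $\sqrt{v^*}$ of $y^*$. If $y_k$ is within this distance, (16) follows.

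If it is not, note that the first iterate beyond $y^*$ is at most $T(y^*)=y^*+v^*$. The orbit thus covers a distance $\sqrt{v^*}$ in at most $J$ steps of length at most $Cv^*$. Hence $v^*\ge c/J^2$, and (16) follows from $v_k\le C$.

Now choose $p$ to maximize $v_p$, set $z_p=0$, and solve $Lz=b$ forward and backward from $p$. By (15), the coefficient of $b_{j-1}$ in $z_k$ is at most $Cv_k/v_j$ in absolute value. It vanishes unless $j$ lies between $p$ and $k$. By (16) it is $O(J^2)$, so this right inverse has norm $O(J^3)$.

*Part 2.* Lemma 2 gives $\|\nu\|\le\|\nu\|_1\le C\sqrt J\,\|\tilde L^\top\nu\|$, so $\|(\tilde L\tilde L^\top)^{-1}\|\le CJ$ on every orbit.

The proof of (8) applies with $(y_0,\xi)$ in place of $y_0$ and $\tilde u$ in place of $u$. Indeed, the map $(Y,\xi)\mapsto(y_0,\xi,e)$ has Jacobian determinant one, the $e$-component of the image of $\tilde u$ is $b$, and $b_k$ does not depend on $e_k$. Taking $\varphi=g_i\rho\varrho$ proves unbiasedness.

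Partial derivatives of $\tilde L$ and $b$ of any fixed order have norm $O(\sqrt J)$. As in Appendix D, those of $\tilde u$ at an orbit are therefore bounded by polynomials in $J$. Both scores have finite second moments, which proves the bound on $\mathbb E|\tilde G_i^J|^2$.

Iterating (8) also bounds $\|f_i^J\|_{C^k}$ by a polynomial in $J$ for each $k$. Estimate (13) used only Lemma 1, so the interpolation argument of Appendix D gives (5). ∎
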